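# Next-Item Prediction Suffices for Bayes-Optimal Bidirectional Data Rectification

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust sequential recommenders clean their data with a next-item model that was itself trained on corrupted sequences. Existing guarantees for this practice have two gaps: (i) they need a margin condition and a model that is accurate at every context; and (ii) they are not measured against the Bayes rectifier, which knows the clean distribution and reads the whole sequence. We close both gaps with a polynomial-time procedure that uses one left-to-right model as a black box. Consider any distribution of clean sequences of length $T$, and a known noise channel whose rate varies over an interval. If the model has excess log-loss $\varepsilon$ per item on the corrupted data, our rectifier is within $\tilde O((\varepsilon+\log T/T)^{1/14})$ of the Bayes error per item. No stationarity, Markov, margin or smoothness condition is needed, and the total divergence between model and data may grow linearly in $T$. We also treat fixed noise rates and inserted items. Finally, we prove that two natural alternatives fail, and that no method can have an exponent above $1/2$.

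## 1 Introduction

A sequential recommender system (SRS) learns to predict a user's next item from earlier ones. Logged sequences contain accidental clicks and other distractions. Each such item does harm twice, first as a wrong target and then as part of later inputs. Sun et al. [1] asked whether a model trained on these sequences can be trusted to repair them. Their framework, BirDRec, replaces targets that a forward model scores low and deletes inputs that a backward model scores low. They give an error bound for each step.

Two issues remain. (i) Those bounds assume a Tsybakov-type margin and a model that is close to the observed distribution at every context, whereas training controls only an average loss. (ii) They do not say how close the repair is to the best possible one. The Bayes rectifier judges an item by its law given both sides jointly, and separate forward and backward scores do not determine this law.

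For an exact left-to-right model, the two-sided law is a ratio of sequence probabilities. A trained model, however, has some excess loss $\varepsilon$ per item, and hence $\varepsilon T$ per sequence. The ratio depends on a difference of order one between two log-probabilities, each of which may be wrong by order $\varepsilon T$. Indeed, a model can be arbitrarily accurate at every context while its ratios rectify no better than a coin toss (Section 5).

We show that the two-sided law can still be extracted. We average the model's log-probability over small random perturbations of exponentially distributed strength. We then run a short Gibbs walk from the observed sequence, and read the conditional probabilities where the walk stops. The exponential weights turn the fact that the model is normalized into a bound on how overconfident these probabilities can be.

**Contributions.** **(1)** We reduce two-sided prediction on noisy sequences to next-item prediction, in polynomial time and with no accumulation of error over the length (Theorems 1 and 4). **(2)** We deduce that a small average loss on unreliable data suffices for nearly Bayes-optimal rectification, uniformly over all sources (Theorem 3, our main result). **(3)** We cover fixed channels, the accuracy assumption of [1], and inserted items (Theorem 2 and Corollary 1). **(4)** We prove lower bounds (Proposition 2).

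## 2 Related Works

The analysis of BirDRec [1] is closely related to error-bounded label correction [2]. Later work on recommendation estimates noise transition matrices [3] or calibrates a model against a second view [4].

The closest results are in universal denoising. DUDE [5] obtains the Bayes decision by inverting the channel on the two-sided conditional law of a noisy symbol, and we use the same inversion. DUDE and its neural version [6] learn this law directly from bounded windows. Yu and Verdú [7] build bidirectional models of stationary sources. Su and Weissman [8] derive a posterior from the probabilities of a lossless compressor. Donoho's compression-based denoiser [9] behaves like a posterior sample rather than a Bayes rule. To our knowledge, no earlier result bounds denoising regret by a black-box predictor's excess loss per symbol, uniformly over sources. The reverse passage, from denoisers or scores to likelihoods, is known [10, 11]. Mazor, Morgan and Pass [12] relate next-token prediction to monotone compression.

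We borrow three further ideas. Jayaram and Thickstun [13] run Markov chains on noise-smoothed autoregressive models. Entropy dissipation is known to make a chain locally stationary long before it mixes [14, 15]. Applying the chain rule along random erasures is the area argument of coding theory [16]. Our contributions to the method are the overconfidence bound in Lemma 1(ii), and its combination with Lemma 2 to recover the conditionals of the original sequence.

## 3 Theoretical Guarantees for Bayes-Optimal Rectification

Section 3.1 sets up the problem. Section 3.2 extracts two-sided predictions from a forward model, and Sections 3.3 and 3.4 use them to rectify data. Proofs not given here are in the Appendix.

### 3.1 Preliminaries

**Notation.** The item set $\mathcal V$ has size $n\ge2$, and $u$ is the uniform law on it. Logarithms are natural. We write $H$, $I$, $D$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation. We use their standard properties [17], including Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$. The sequence $y$ without position $t$ is $y_{-t}$, and $y^{t\to v}$ is $y$ with item $v$ at position $t$.

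The channel $R_\sigma$ replaces each position, independently with probability $\sigma$, by a draw from $u$. Put $N_s=R_{1-e^{-s}}$.

**Problem Statement.** The clean sequence $X\in\mathcal V^T$ has an arbitrary unknown law $P$. Each item passes independently through a stochastic matrix $\tau$, and then becomes a uniform accidental click with probability $\delta$. The observed sequence $Y$ thus has law
$$\mu=\mu_\delta=P\,\tau^{\otimes T}R_\delta .$$
The overall transition matrix is $\tau_\delta(x,\cdot)=(1-\delta)\tau(x,\cdot)+\delta u$. Unless stated otherwise, $0<\delta\le1/2$. The *two-sided law* is
$$p_t(y)=\mathrm{law}(Y_t\mid Y_{-t}=y_{-t}),\qquad\text{and it satisfies } p_t(y)\ge\delta u. \tag{1}$$

A rectifier outputs a decision $d_t$ from a finite set at each position. Its risk is $\frac1T\sum_t\mathbb E\,\ell(X_t,d_t)$ for a loss $\ell$ with values in $[0,1]$, such as $\ell(x,d)=\mathbb I[x\ne d]$. Let $\mathrm{Bayes}(\delta)$ be the least risk of any rule that knows $P,\tau,\delta$ and sees all of $Y$. The *regret* is the risk minus $\mathrm{Bayes}(\delta)$.

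We are given an SRS $f(v\mid y_{<t})$, which we use only to evaluate $Q(y)=\prod_t f(y_t\mid y_{<t})$.

**Core Quantities.** The method has one parameter $\rho\in(0,1/2]$. Set
$$\eta=\rho^3,\qquad \Lambda=\log(n/\rho)>1,\qquad Q_\eta=(1-\eta^2)Q+\eta^2n^{-T}.$$
Throughout, $s$ is an exponential random variable with mean $\eta$. The *perturbed excess loss* of the model is
$$\mathcal E(\mu)=\tfrac1T\,\mathbb E_s\,D(\mu N_s\,\|\,Q_\eta).$$

Let $S^\rho$ contain each position other than $t$ independently with probability $1-\rho$. The *fragility* of the data is
$$\kappa(\mu)=\tfrac1T\sum_t\big[H(Y_t\mid Y_{S^\rho},S^\rho)-H(Y_t\mid Y_{-t})\big].$$
This is the information lost about an item when a $\rho$ fraction of its context is hidden.

Neither quantity appears in Theorem 3. The next proposition describes when they are small.

**Proposition 1.**

*(a) If $|f(v\mid y_{<t})-\mu(v\mid y_{<t})|\le\varepsilon_0\le\delta/(2n)$ for all $t,v,y$, then $\mathcal E\le(2n\varepsilon_0+4\rho^6)/\delta$.*

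*(b) If $D(\mathbb E_s\,\mu N_s\|Q)\le\varepsilon T$, then $\mathcal E\le\varepsilon+4\rho^6/\delta$.*

*(c) For every source, $\int_0^1\kappa(\mu_\delta)\,d\delta\le\rho\log n$.*

*(d) For a fixed stationary source and channel, $\kappa\to0$ as $\rho\to0$, uniformly in $T$.*

The hypothesis of (a) is the accuracy assumption of [1, Eq. 5], with the whole prefix as input. That of (b) describes a model trained with a few additional random substitutions.

### 3.2 Theorems for Two-Sided Prediction

Let $F=\log Q_\eta$, and let $(N_sF)(z)$ be the mean of $F$ after $z$ passes through $N_s$. Define
$$G=\mathbb E_s\,N_sF .$$
Fix any function $\hat G$ with $\max_z|\hat G(z)-G(z)|\le\rho^4$. Section 4 constructs one. Let $g_t(z)$ be the law on $\mathcal V$ that gives $v$ probability proportional to $\exp\hat G(z^{t\to v})$. It does not depend on $z_t$.

**SWR: Smoothing, Walking and Reading.** Let $K=\lceil\rho^2T\rceil$, and draw $k$ uniformly from $\{0,\dots,K-1\}$. Start at $Z=Y$ and repeat the following $k$ times: choose a uniform position $i$ and redraw $Z_i$ from $g_i(Z)$. Return $g_t(Z)$ as the estimate of $p_t(Y)$.

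SWR uses neither $\tau$ nor $\delta$.

For the analysis, draw a uniform position $t$ and a uniform $\sigma\in[0,\rho]$, independently of $Y$ and the walk. Let $S$ contain each position other than $t$ independently with probability $1-\sigma$. In Lemmas 1 and 2 and the proof of Theorem 1, all entropies and conditional laws are also conditioned on $(t,S,k)$. Write
$$p=p_t(Y),\quad g=g_t(Z),\quad r=\mathrm{law}(Z_t\mid Z_{-t}),\quad \bar r=\mathrm{law}(Z_t\mid Z_S),$$
$$J=\mathbb E\langle p-u,\log p\rangle,\qquad c=\mathcal E/\rho^3 .$$
The number $J=\mathbb E[D(p\|u)+D(u\|p)]$ measures how confident the true two-sided law is. By (1), $0\le J\le\log(n/\delta)$.

The first lemma says that $g$ describes the walker correctly, and is hardly more confident than $p$.

**Lemma 1.** *Suppose $\rho\le\delta$ and $c\le1$. Then*

*(i) $\mathbb E\,D(r\|g)\le3\rho\Lambda$;*

*(ii) $\mathbb E[\log g(Z_t)-\langle u,\log g\rangle]\le J+c+3\rho$.*

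The second says that, once a little context is hidden, the walker has nearly the same conditionals as the data.

**Lemma 2.** *We have*

*(i) $H(Z_t\mid Z_S)\le H(Y_t\mid Y_{-t})+\kappa+3\rho\Lambda$;*

*(ii) $\mathbb E\,\mathrm{TV}(\bar r,p)\le\sqrt{6\rho\Lambda}+\rho^2+\sqrt{\kappa/2}$.*

**Theorem 1.** *For every source and every model,*
$$\frac1T\sum_t\mathbb E\,\mathrm{TV}\big(g_t(Z),p_t(Y)\big)\le\Delta:=\sqrt{\mathcal E/\rho^3}+\frac{9\,(\kappa+\rho\Lambda)^{1/4}}{\sqrt\delta}.$$

*Proof.* Put $\omega=\kappa+\rho\Lambda$. If $\rho>\delta$, $c>1$ or $\omega>1$, then $\Delta>1$ and there is nothing to prove. Otherwise Lemma 1(i), Pinsker's inequality and Lemma 2(ii) give
$$\mathbb E\,\mathrm{TV}(g,r)+\mathbb E\,\mathrm{TV}(\bar r,p)\le6\sqrt\omega. \tag{2}$$
It remains to compare $r$ with $\bar r$. We do so by bounding each term of Lemma 1(ii) from below.

For the first term, $\mathbb E\log g(Z_t)=-H(Z_t\mid Z_S)+\mathbb E D(r\|\bar r)-\mathbb E D(r\|g)$. Lemmas 1(i) and 2(i) therefore give
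$$\mathbb E\log g(Z_t)\ge\mathbb E\langle p,\log p\rangle+\mathbb E D(r\|\bar r)-\kappa-6\rho\Lambda. \tag{3}$$

For the second term, let $\bar g=\mathbb E[g\mid Z_S]$. Since $\bar r=\mathbb E[r\mid Z_S]$, convexity of TV and (2) give $\mathbb E\,\mathrm{TV}(\bar g,p)\le6\sqrt\omega$. Using $\log x\le x-1$ and then (1),
$$\langle u,\log\bar g\rangle-\langle u,\log p\rangle\le\sum_v\frac{u(v)}{p(v)}\big(\bar g(v)-p(v)\big)\le\frac{\mathrm{TV}(\bar g,p)}\delta .$$
Jensen's inequality now yields
$$-\mathbb E\langle u,\log g\rangle\ge-\mathbb E\langle u,\log\bar g\rangle\ge-\mathbb E\langle u,\log p\rangle-6\sqrt\omega/\delta. \tag{4}$$

Add (3) and (4), and compare with Lemma 1(ii). The terms $J$ cancel, leaving
$$\mathbb E D(r\|\bar r)\le c+3\rho+\kappa+6\rho\Lambda+6\sqrt\omega/\delta\le c+15\sqrt\omega/\delta .$$
By (2), Pinsker's inequality and the triangle inequality,
$$\mathbb E\,\mathrm{TV}(g,p)\le6\sqrt\omega+\sqrt{(c+15\sqrt\omega/\delta)/2}\le\Delta.\qquad\square$$

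### 3.3 Theorems for Rectifying Replaced Items

From now on, $\tau$ is invertible and the rectifier knows $\tau$ and $\delta$. Let $\Gamma\ge1$ be the largest absolute row sum of $\tau^{-1}$. For purely accidental clicks, $\tau$ is the identity and $\Gamma=1$.

**HID: Hiding, Inverting and Deciding.** For each position $t$, replace $Y_t$ by a fresh uniform item and run SWR on the result. Let $\hat p_t$ be its estimate at position $t$. Set
$$\hat\pi_t=\frac{(\hat p_t-\delta u)\,\tau^{-1}}{1-\delta},\qquad d_t\in\arg\min_d\sum_x\hat\pi_t(x)\,\tau_\delta(x,Y_t)\,\ell(x,d). \tag{5}$$

The decision at a position serves both where the item is a target and where it is an input.

**Theorem 2 (Fixed noise rate).** *The regret of HID is at most $4\Gamma\Delta/\delta$.*

Now let the noise rate vary between sequences, as it does when some sessions are more distracted than others. The raw data then contain their own perturbations, and fragility averages out. The only hypothesis left on the model concerns its ordinary log-loss.

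**Theorem 3 (Main theorem).** *Let $P$ be any law on $\mathcal V^T$. Let each sequence have its own rate $\delta$, independent of $X$ and uniform on $[\delta_0,\delta_0+w]\subset(0,1/2]$, where $w>0$. Let $\bar\mu=\mathbb E_\delta\,\mu_\delta$ be the law of the observed data. Suppose that*
$$D(\bar\mu\|Q)\le\varepsilon T\qquad\text{and}\qquad\bar\varepsilon:=\varepsilon+\frac{\log(T+1)}T\le\rho^{7/2}.$$
*Then the regret of HID, averaged over $\delta$, is at most*
$$61\,\Gamma\,\delta_0^{-3/2}\left(\frac{\rho\log(n/\rho)}w\right)^{1/4}.$$

Here $D(\bar\mu\|Q)/T$ is exactly the excess next-item log-loss of $f$ on the unreliable data. For small $\bar\varepsilon$, the choice $\rho=\bar\varepsilon^{2/7}$ gives regret
$$O\big(\bar\varepsilon^{1/14}\log^{1/4}(n/\bar\varepsilon)\big),$$
with a constant that depends only on $\Gamma$, $\delta_0$ and $w$.

### 3.4 Theorems for Arbitrary Channels and Inserted Items

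If the data contain no accidental clicks, we can add a few ourselves.

**Corollary 1.** *Let the data have law $P\tau^{\otimes T}$, and fix $\gamma\in(0,1/4]$. Pass every sequence through $R_\delta$, with a fresh $\delta$ uniform on $[\gamma,2\gamma]$. If $Q$ satisfies the hypothesis of Theorem 3 on these augmented data, then HID has risk at most*
$$\mathrm{Bayes}(2\gamma)+61\,\Gamma\gamma^{-7/4}(\rho\Lambda)^{1/4}.$$
*For a fixed stationary source, $\mathrm{Bayes}(2\gamma)-\mathrm{Bayes}(0)\to0$ as $\gamma\to0$, uniformly in $T$.*

This also covers the interruptions that BirDRec deletes. Suppose each logged event is, independently with probability $\beta$, an interruption drawn from a law $q$, and is otherwise the next clean item. Both $\beta$ and $q$ are known.

Fill $T$ slots in order, giving each a blank $\bot$ with probability $1/2$ and the next event otherwise. Call the result $Y'$, and let $X'$ be $Y'$ with the interruptions also blanked. Given $X'$, each of its blanks is independently an interruption with probability $\beta/(1+\beta)$. So $Y'$ arises from $X'$ through the matrix on $\mathcal V\cup\{\bot\}$ that fixes every item and has
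$$\tau(\bot,\cdot)=\frac{e_\bot+\beta q}{1+\beta},\qquad \tau^{-1}(\bot,\cdot)=(1+\beta)e_\bot-\beta q,$$
where $e_\bot$ is the point mass at $\bot$. Estimating $X'_t$ at a filled slot means deciding whether to delete that event. Corollary 1 thus applies to deletion decisions, with $\Gamma\le3$, for a model trained on the padded and augmented sequences.

## 4 The Polynomial-Time Framework

The function $G$ is an average over exponentially many perturbations, so we estimate it by sampling. A *pattern* consists of a draw of $s$, the positions that $N_s$ replaces, and their replacement items. Draw $M$ independent patterns once. Let $\hat G(z)$ be the mean of $F$ over these patterns applied to $z$.

**Theorem 4.** *For $\zeta\in(0,1)$, take $M=\lceil18\,T^2\Lambda^2\rho^{-8}(T\log n+\log(2/\zeta))\rceil$. Then $\max_z|\hat G(z)-G(z)|\le\rho^4$ with probability at least $1-\zeta$. HID evaluates $Q$ at most $nT^2M$ times, and the bounds of Theorems 1–3 and Corollary 1 increase by at most $\zeta$.*

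The whole procedure therefore runs in time polynomial in $T$, $n$, $1/\rho$, $\log(1/\zeta)$ and the number of decisions. It needs no backward model, gradients or clean data.

## 5 Lower Bounds and Limitations

**Proposition 2.** *Let $n=2$, let $\tau$ be the identity, and use the loss $\mathbb I[x\ne d]$.*

*(a) (Separate scores fail.) There is a source on which every rule that decides from $Y_t$ and the exact forward and backward predictions at $t$ has regret at least $(\delta/2-21\delta^2/4)/7$.*

*(b) (Probability ratios fail.) For every $\varepsilon_0\in(0,1/2)$, there are a source with $\kappa=0$ and a model that is $\varepsilon_0$-accurate at every context, such that rule (5) with $\hat p_t(v)\propto Q(Y^{t\to v})$ has risk tending to $1/2$ as $T\to\infty$. The Bayes risk is $\delta/2$.*

*(c) (Fragility is necessary at a fixed rate.) Fix $\delta$ and $\xi>0$, and consider any rectifier that sees only $Q$, $\delta$ and $Y$. As $T\to\infty$, there are instances with $\mathcal E\le\xi+o(1)$ and regret at least $\delta/2-o(1)$.*

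*(d) (A power must be lost.) In the setting of Theorem 3, fix $\delta_0$ and $w$. For every $\theta\in(0,w)$, all large $T$ and every such rectifier, there is an instance with $\bar\varepsilon=O(\theta^2)$ and average regret $\Omega(\theta)$.*

**Limitations.** The best exponent in Theorem 3 lies between $1/14$ and $1/2$, and we do not determine it. The running time is a large polynomial, and we report no experiments.

As in [5], the rectification step needs a known memoryless channel. Some such knowledge is unavoidable, because unknown noise can be absorbed into $P$. Context-dependent noise that acts before the accidental clicks is covered by Theorem 1, but HID does not remove it.

At a single fixed rate, we need the model to tolerate slight perturbations, as in Proposition 1(a) or (b). We do not settle whether a small average loss on the raw data alone suffices for polynomial time in that case.

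## 6 Conclusion

A next-item model trained on unreliable sequences can repair them almost as well as an oracle that knows the clean distribution. When the noise is known and its rate varies, a small excess loss per item is enough, whatever the dependence within the source. The information cannot always be read from the model's scores or probability ratios, but smoothing and a short walk recover it in polynomial time.

# Appendix

## A The Feasibility of Small $\mathcal E$ and $\kappa$

This section proves Proposition 1.

**(a) and (b).** We have $\mu_\delta N_s=\mu_{\delta'}$, where
$$\delta'=\delta+(1-\delta)(1-e^{-s}). \tag{6}$$
Apply data processing to the indicators of the replaced positions, and bound relative entropy by $\chi^2$-divergence. This gives
$$D(\mu N_s\|\mu)\le\frac{T(\delta'-\delta)^2}{\delta(1-\delta)}\le\frac{Ts^2}\delta,$$
whose mean over $s$ is $2T\eta^2/\delta$. Replacing $Q$ by $Q_\eta$ adds at most $-\log(1-\eta^2)\le2\eta^2$ to any divergence.

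In (a), $\mu(v\mid y_{<t})\ge\delta/n$, so $\log(\mu(y)/Q(y))\le2nT\varepsilon_0/\delta$ for every $y$. Now use
$$D(\mu N_s\|Q)=D(\mu N_s\|\mu)+\mathbb E_{\mu N_s}\log(\mu/Q).$$

In (b), put $m=\mathbb E_s\,\mu N_s$. Then
$$\mathbb E_sD(\mu N_s\|Q)=D(m\|Q)+\mathbb E_sD(\mu N_s\|m)\le D(m\|Q)+\mathbb E_sD(\mu N_s\|\mu).$$

**(c).** Let $h(\delta)=\frac1T\sum_tH(Y_t\mid Y_{-t})$ under $\mu_\delta$, and set $h(\delta)=\log n$ for $\delta>1$. Let $\tilde Y$ be $Y$ passed through $R_\sigma$. The context $\tilde Y_{-t}$ can be generated from $(Y_{S^\sigma},S^\sigma)$, and mixing a law with $u$ does not decrease its entropy. Hence
$$H(Y_t\mid Y_{-t})\le H(Y_t\mid Y_{S^\sigma},S^\sigma)\le H(Y_t\mid\tilde Y_{-t})\le H(\tilde Y_t\mid\tilde Y_{-t}).$$
Thus $h$ is nondecreasing and $\kappa(\mu_\delta)\le h(\delta+\rho)-h(\delta)$. Integrate over $\delta$ and use $0\le h\le\log n$.

**(d).** Extend the stationary process to all integer times. Let $h_j$ be the entropy of $Y_0$ given the other items within distance $j$, so that $h_j$ decreases to a limit $h_\infty$. Each $H(Y_t\mid Y_{-t})$ is at least $h_\infty$. At most $2j$ positions lack a full window, and a full window meets a hidden position with probability at most $2j\rho$. Therefore
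$$\kappa\le h_j-h_\infty+2j(\rho+1/T)\log n .$$
Also $\kappa\le\rho T\log n$. Use the first bound when $T\ge\rho^{-1/2}$ and the second otherwise. Let $\rho\to0$ and then $j\to\infty$. $\square$

## B Proofs of Lemmas and Theorems

### B.1 The Proof of Lemma 1

For a law $\nu$ on $\mathcal V^T$, define
$$\Phi(\nu)=-\mathbb E_\nu G-H(\nu)=\mathbb E_s\big[H(\nu N_s)-H(\nu)+D(\nu N_s\|Q_\eta)\big].$$
Since $N_s$ is doubly stochastic, $\Phi\ge0$.

*Step 1: the initial value.* Let $\tilde Y$ be $Y$ passed through $R_\sigma$. Change $Y$ into $\tilde Y$ one position at a time. With $C_t=(\tilde Y_{<t},Y_{>t})$,
$$H(\tilde Y)-H(Y)=\sum_t\big[H(\tilde Y_t\mid C_t)-H(Y_t\mid C_t)\big].$$
Data processing gives $I(\tilde Y_t;Y_{-t}\mid C_t)\le I(Y_t;Y_{-t}\mid C_t)$. Since $C_t$ is obtained from $Y_{-t}$ by independent noise, the $t$-th summand is at most $H(\tilde Y_t\mid Y_{-t})-H(Y_t\mid Y_{-t})$.

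For $p'=(1-\sigma)p_t+\sigma u$ we have
$$H(p')\le-\langle p',\log p_t\rangle=H(p_t)+\sigma\langle p_t-u,\log p_t\rangle .$$
So $H(\tilde Y)-H(Y)\le\sigma TJ$. Take $\sigma=1-e^{-s}\le s$ and average over $s$:
$$\Phi(\mu)\le T(\eta J+\mathcal E)=\rho^3T(J+c). \tag{7}$$

*Step 2: dissipation.* Define $\hat\Phi$ like $\Phi$, with $\hat G$ in place of $G$. Then $|\hat\Phi-\Phi|\le\rho^4$. Up to an additive constant, $\hat\Phi(\nu)$ is the divergence of $\nu$ from the law proportional to $e^{\hat G}$.

By the chain rule, redrawing position $i$ from $g_i$ lowers $\hat\Phi$ by exactly $\mathbb E_\nu D(\mathrm{law}(Z_i\mid Z_{-i})\|g_i)$. By convexity, redrawing a uniform position lowers it by at least the average of these amounts.

Let $\nu_j$ be the law of the walk after $j$ steps. Summing over $j<K$ gives
$$K\,\mathbb E D(r\|g)\le\hat\Phi(\nu_0)-\hat\Phi(\nu_K)\le\Phi(\mu)+2\rho^4 .$$
Since $K\ge\rho^2T$ and $J\le\Lambda$, (7) yields $\mathbb E D(r\|g)\le\rho J+\rho c+2\rho^2\le3\rho\Lambda$. This proves (i). The monotonicity of $\hat\Phi$ also gives
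$$\Phi(\nu_j)\le\Phi(\mu)+2\rho^4\qquad\text{for all } j. \tag{8}$$

*Step 3: overconfidence.* Let $A_i$ average a function over the item at position $i$, and let $L=\sum_i(A_i-\mathrm{Id})$. Then $N_s=e^{sL}$. As $s$ is exponential with mean $\eta$, we have $G=(\mathrm{Id}-\eta L)^{-1}F$, that is,
$$-\eta LG=F-G .$$
Because $Q_\eta$ is normalized, every law $\nu$ satisfies $\mathbb E_\nu F\le-H(\nu)$. Consequently,
$$-\eta\,\mathbb E_\nu LG\le\Phi(\nu)\qquad\text{for every }\nu. \tag{9}$$

The normalizing constant of $g$ cancels on the left side of (ii), so that side equals $-\mathbb E\,L\hat G(Z)/T$. Also $|L\hat G-LG|\le2T\rho^4$. Applying (9) to each $\nu_k$, followed by (8) and (7), bounds it by
$$\frac{\Phi(\mu)+2\rho^4}{\rho^3T}+2\rho^4\le J+c+3\rho.\qquad\square$$

### B.2 The Proof of Lemma 2

Identify $\mathcal V$ with $\mathbb Z/n\mathbb Z$ and put $W=Z-Y$. Since $k<\rho^2T$, at most $\rho^2T$ entries of $W$ are nonzero. An entry that is nonzero with probability $a$ has entropy at most $a\log(en/a)$. This function is concave and increasing on $[0,1]$, so
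$$H(W)\le T\rho^2\log(en/\rho^2)\le3T\rho^2\Lambda .$$

Give the positions independent uniform labels $U_i\in[0,1]$, and let $S_i=\{j:U_j>U_i\}$. For fixed labels, the chain rule gives
$$\sum_iI(Y_i;W\mid Y_{S_i})=I(Y;W)\le H(W).$$
Keep only the terms with $U_i\le\rho$, and average over the labels. Given $U_i\le\rho$, the set $S_i$ has the law of $S$ given $t=i$. Hence $\rho T\cdot I(Y_t;W\mid Y_S)\le H(W)$. The same argument applies to $Z$, so
$$I(Y_t;W\mid Y_S)\le3\rho\Lambda,\qquad I(Z_t;W\mid Z_S)\le3\rho\Lambda. \tag{10}$$
Moreover, $S$ stochastically contains $S^\rho$, so
$$H(Y_t\mid Y_S)-H(Y_t\mid Y_{-t})\le\kappa. \tag{11}$$

The pairs $(Y_S,W)$ and $(Z_S,W)$ determine each other. Given either pair, the laws of $Y_t$ and $Z_t$ differ by the shift $W_t$. They therefore have equal entropy, and they coincide when $W_t=0$. By (10),
$$H(Z_t\mid Z_S)\le H(Y_t\mid Y_S,W)+3\rho\Lambda\le H(Y_t\mid Y_S)+3\rho\Lambda .$$
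Together with (11), this proves (i).

For (ii), pass through the five laws
$$\bar r,\quad\mathrm{law}(Z_t\mid Z_S,W),\quad\mathrm{law}(Y_t\mid Y_S,W),\quad\mathrm{law}(Y_t\mid Y_S),\quad p .$$
By (10) and Pinsker's inequality, the first and third steps each cost at most $\sqrt{3\rho\Lambda/2}$ in expected total variation. The second costs at most $\mathbb P[W_t\ne0]\le\rho^2$. The fourth costs at most $\sqrt{\kappa/2}$, by (11). $\square$

### B.3 The Proof of Theorem 2

After $Y_t$ is replaced by a uniform item, the sequence equals $y$ with probability $\mu(y_{-t})/n$. By (1), this is at most $\mu(y)/\delta$. The replacement leaves $p_t$ unchanged, so Theorem 1 gives
$$\frac1T\sum_t\mathbb E\,\mathrm{TV}(\hat p_t,p_t)\le\Delta/\delta .$$

Let $\pi_t=\mathrm{law}(X_t\mid Y_{-t})$. Then $p_t=(1-\delta)\pi_t\tau+\delta u$, and $\delta\le1/2$ gives $\|\hat\pi_t-\pi_t\|_1\le4\Gamma\,\mathrm{TV}(\hat p_t,p_t)$.

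Condition on $Y_{-t}$ and on the randomness of the run for position $t$. That run does not use $Y_t$, so $X_t\sim\pi_t$ and $Y_t\sim\tau_\delta(X_t,\cdot)$. A map $\varphi$ from items to decisions has conditional risk $\langle\pi_t,\ell_\varphi\rangle$, where
$$\ell_\varphi(x)=\sum_v\tau_\delta(x,v)\,\ell(x,\varphi(v))\in[0,1].$$
The Bayes map $\varphi^*$ minimizes $\langle\pi_t,\ell_\varphi\rangle$, and the map $\hat\varphi$ of (5) minimizes $\langle\hat\pi_t,\ell_\varphi\rangle$. So the conditional regret is at most
$$\langle\pi_t-\hat\pi_t,\ \ell_{\hat\varphi}-\ell_{\varphi^*}\rangle\le\|\pi_t-\hat\pi_t\|_1 .$$
Take expectations and average over $t$. $\square$

### B.4 The Proofs of Theorem 3 and Corollary 1

Put $x=\rho\Lambda/w$. We may assume $x\le1$, since regret is at most $1$.

Given the number of accidental clicks, $Y$ is independent of $\delta$. Hence $I(\delta;Y)\le\log(T+1)$, and
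$$\mathbb E_\delta D(\mu_\delta\|Q)=D(\bar\mu\|Q)+I(\delta;Y)\le\bar\varepsilon T .$$
Define $a(\delta)=D(\mu_\delta\|Q_\eta)/T\ge0$ for all $\delta\in[0,1]$. Then $\mathbb E_\delta\,a(\delta)\le\bar\varepsilon+2\rho^6$. Also $a\le6\Lambda$ everywhere, because
$$0\le-F\le T\log n+6\log(1/\rho)\le6T\Lambda. \tag{12}$$

Let $B=[\delta_0,\delta_0+w-\rho]$, so that $\mathbb P[\delta\notin B]\le x$. With $\delta'$ as in (6), $\mathcal E(\mu_\delta)=\mathbb E_s\,a(\delta')$. For $s\le\rho$, the map $\delta\mapsto\delta'$ sends $B$ into $[\delta_0,\delta_0+w]$ and has derivative $e^{-s}\ge1/2$. The event $s>\rho$ has probability $e^{-1/\rho^2}\le2\rho^4$. Changing variables gives
$$\mathbb E_\delta\big[\mathbb I_B\,\mathcal E(\mu_\delta)\big]\le2(\bar\varepsilon+2\rho^6)+12\rho^4\Lambda .$$
Since $\bar\varepsilon\le\rho^{7/2}$,
$$\mathbb E_\delta\big[\mathbb I_B\,\mathcal E/\rho^3\big]\le2\sqrt\rho+13\rho\Lambda\le15\sqrt x .$$
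Proposition 1(c) gives $\mathbb E_\delta[\kappa+\rho\Lambda]\le2x$. By Jensen's inequality,
$$\mathbb E_\delta[\mathbb I_B\,\Delta]\le\big(\sqrt{15}+9\cdot2^{1/4}\big)\delta_0^{-1/2}x^{1/4}\le15\,\delta_0^{-1/2}x^{1/4}.$$
By Theorem 2, the average regret is at most $x+60\,\Gamma\delta_0^{-3/2}x^{1/4}\le61\,\Gamma\delta_0^{-3/2}x^{1/4}$. This proves Theorem 3.

For Corollary 1, take $\delta_0=w=\gamma$. The function $\mathrm{Bayes}(\delta)$ is nondecreasing, since a rectifier can add noise itself. This gives the risk bound.

For a stationary source, let $b_j$ be the Bayes risk at one position from a window of radius $j$, with $\delta=0$. It decreases to a limit $b_\infty\le\mathrm{Bayes}(0)$. Reusing the window rule on augmented data gives
$$\mathrm{Bayes}(2\gamma)\le b_j+2\gamma(2j+1)+2j/T .$$
Reusing the full Bayes rule gives $\mathrm{Bayes}(2\gamma)\le\mathrm{Bayes}(0)+2\gamma T$. Use the first bound when $T\ge\gamma^{-1/2}$ and the second otherwise. Let $\gamma\to0$ and then $j\to\infty$. $\square$

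### B.5 The Proof of Theorem 4

For fixed $z$, $\hat G(z)$ averages $M$ independent variables with mean $G(z)$. By (12), they lie in an interval of length $6T\Lambda$. Hoeffding's inequality gives
$$\mathbb P\big[|\hat G(z)-G(z)|>\rho^4\big]\le2\exp\!\big(-M\rho^8/(18T^2\Lambda^2)\big)\le\zeta n^{-T}.$$
Take a union bound over $z$. The patterns are independent of the data and all errors are at most $1$, so failure adds at most $\zeta$ to each bound.

HID makes $T$ runs. Each run computes at most $K\le T$ conditional laws, and each law needs $nM$ evaluations of $Q$. $\square$

### B.6 The Proof of Proposition 2

Here $R_\delta$ flips each bit with probability $\delta/2$.

**(a).** Let $X$ consist of independent uniform codewords of the cyclic $[7,4]$ Hamming code. Any four consecutive coordinates of a codeword are independent and uniform. At the middle of each block, both exact predictions are therefore uniform, and the rule errs there with probability at least $\delta/2$. The code corrects one flip, so the Bayes error there is at most $\binom72(\delta/2)^2$. The other positions contribute nonnegative regret.

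**(b).** Let $\mathcal V=\{\pm1\}$ and let $P$ be uniform. Then $\mu$ is uniform and $\kappa=0$. Take
$$f(v\mid y_{<t})=\tfrac12+\varepsilon_0\,v\,y_1\cdots y_{t-1}.$$
The products $\chi_j=Y_1\cdots Y_j$ are independent uniform signs. Flipping $Y_t$ flips every $\chi_j$ with $j\ge t$, so
$$\log\frac{Q(Y)}{Q(Y^{t\to-Y_t})}=\log\frac{1+2\varepsilon_0}{1-2\varepsilon_0}\cdot\sum_{j\ge t}\chi_j .$$
The absolute value diverges in probability, uniformly over $t\le T-\sqrt T$. With probability tending to one, $\hat\pi_t$ then has a negative entry, and rule (5) outputs the other symbol whatever $Y_t$ is. That symbol is a function of $Y_{-t}$, which is independent of $X_t$. So the risk tends to $1/2$.

**(c) and (d).** Let $C(\delta)$ be the capacity of the binary symmetric channel with flip probability $\delta/2$. Fix $\delta_1$. By Shannon's coding theorem [17], there are codes $\mathcal C\subset\{0,1\}^T$ with $\log|\mathcal C|\ge T(C(\delta_1)-\xi)$ and decoding error $o(1)$ at rate $\delta_1$. The same error is achievable at every $\delta\le\delta_1$, by adding noise.

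Let $X$ be uniform on a translate $z+\mathcal C$, and let $Q=Q_\eta$ be uniform. For $\delta\le\delta_1$, the Bayes risk is $o(1)$, and Fano's inequality gives
$$D(\mu_\delta\|Q)=TC(\delta)-I(X;Y)\le T\big(C(\delta)-C(\delta_1)+\xi+o(1)\big).$$
For $\delta>\delta_1$, data processing gives $D(\mu_\delta\|Q)\le T(\xi+o(1))$.

If $z$ is uniform, then $X$ is uniform on the cube, and $Q$ reveals nothing about $z$. Averaged over $z$, every rectifier thus has risk at least $\delta/2$ at each rate $\delta$.

For (c), take $\delta_1=\delta$ and choose the worst $z$.

For (d), take $\delta_1=\delta_0+\theta$ and $\xi=\theta^2$. The function $C$ is Lipschitz on $[\delta_0,1/2]$, so convexity of $D$ gives $D(\bar\mu\|Q)/T=O(\theta^2)+o(1)$. Regret is nonnegative at every rate, and $\mathbb P[\delta\le\delta_1]=\theta/w$. Hence some $z$ has average regret at least $\theta\delta_0/(2w)-o(1)$. $\square$
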